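# A Short Proof of the Error Bound for Jump Activity Estimation under a Mixing Time Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_s=X_{\mathcal T(s)}$ be a Lévy process with a Brownian component, run on an independent clock and observed at a fixed time step. Panov stated an error bound for a spectral estimator of the Blumenthal–Getoor index $\gamma$ of $X$. We give a short, self-contained proof of this bound with two corrections, and show by examples that it fails without either of them. First, the increments of the clock are assumed to mix geometrically, and not only to be ergodic. Second, the bias exponent $\chi$ becomes $\min(\chi,2-\gamma)$. A variant of the estimator, covered by the same proof, keeps the exponent $\chi$ in all cases. As in the original, we assume power expansions at zero for the Lévy tail and for the density of the clock, and two model constants are known. The estimators are truncated. If the data have a moment of some positive order and the bound is small, the truncation is inactive with high probability.

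## 1. Introduction

A time-changed Lévy process $Y_s=X_{\mathcal T(s)}$ describes a price whose jumps come from a Lévy process $X$ and whose pace is set by a non-decreasing random clock $\mathcal T$. The intensity of the small jumps is measured by the Blumenthal–Getoor index
$$\gamma=\inf\Big\{t>0:\int_{|y|\le1}|y|^t\,\nu(dy)<\infty\Big\},$$
where $\nu$ is the Lévy measure of $X$. We want to recover $\gamma$ from $Y_0,Y_\Delta,\dots,Y_{n\Delta}$, with $\Delta$ fixed and the clock unobserved.

For high-frequency data the problem was treated by Aït-Sahalia and Jacod [1]. The low-frequency method used here, a regression on a transform of the empirical characteristic function, is due to Belomestny [3]. Belomestny and Panov applied it to stochastic volatility models [5] and to time-changed models [6], where they also obtained minimax rates. Our subject is the main result of Panov [9], Theorem 7.5, which is stated there without proof.

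Section 2 describes that result and what we prove. Sections 3 and 4 fix the model, and Section 5 gives the expansion of the characteristic function. The estimators are defined in Section 6 and analysed in Section 7. Section 8 contains the counterexamples.

## 2. Aims of the research

Put $\eta_n=n^{-1/2}\log n$. Theorem 7.5 of [9] asserts that, with probability larger than $1-Bn^{-1-\delta}$,
$$|\gamma_n(\alpha_n)-\gamma|\le \Psi_1V_n^{-\chi}+\Psi_2\,\eta_nV_n^{2\alpha+2-\gamma}+\Psi_3V_n^{2-\gamma}\log V_n\,|\alpha_n-\alpha|. \tag{1}$$
Here $V_n$ is a frequency cut-off, $\chi$ is the second-order exponent of $\nu$, $\alpha$ is a parameter of the clock, and $\alpha_n$ estimates $\alpha$. We have two aims.

**1. To find a correct form of (1).** As printed, the statement is false for two reasons.

- Ergodicity of the clock does not give the asserted probability (Example 8.2). We add a geometric mixing condition, of the kind used in [4].
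- The term $V_n^{-\chi}$ is too small when $\chi>2-\gamma$ (Example 8.1).

Under mixing we prove (1), with $\delta=1$, for the estimator of [9] whenever $\chi\le2-\gamma$. For larger $\chi$ we prove it with $V_n^{\gamma-2}$ as the first term. For a second estimator we prove (1) in the whole range $0<\chi<\gamma<2$. The constants depend on the model, and Example 8.1 shows that they cannot depend on $\alpha$ and $\gamma$ alone. Section 6 gives the sign and truncation conventions.

**2. To make the proof short.** The route outlined in [9] starts from a pointwise second-order expansion, based on [10] and Watson's lemma. It continues with separate bias and deviation bounds for $\alpha_n$ and for $\gamma_n(\alpha)$, and ends with a plug-in step. The written arguments for neighbouring problems use a linearization with a quadratic stochastic remainder [3] or a uniform large deviation inequality for dependent empirical processes [4]. Our comparison with [5, 6, 10] rests on their stated results and on the account in [9], not on the details of their proofs.

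Three observations shorten the argument.

- The estimator is an integral over frequencies, so it suffices that the set of badly estimated frequencies has small measure. A bound at one frequency and Fubini's theorem give this.
- The remainder in the characteristic exponent must be of order $V_n^{-\chi}$ only on average. Pointwise, the square root of that order is enough.
- The sampling error and the error in $\alpha$ are perturbations of the same smooth function, so one Lipschitz estimate handles both.

Beyond calculus and elementary probability, the proof of the bound uses only Azuma's inequality.

## 3. Set-up

### 3.1. Lévy process $X$

Let $\mathbb Ee^{iuX_t}=e^{t\psi(u)}$, where
$$\psi(u)=i\mu u-\tfrac12\sigma^2u^2+\int\big(e^{iuy}-1-iuy\mathbf 1_{|y|\le1}\big)\,\nu(dy),\qquad\sigma>0.$$
As in [9], we assume:

**(AM)** $\nu(|y|>x)=x^{-\gamma}\big(\beta_0+\beta_1x^\chi(1+O(x))\big)$ as $x\downarrow0$, with $0<\chi<\gamma<2$ and $\beta_0>0$.

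### 3.2. Time change

The clock is non-decreasing and right-continuous, with $\mathcal T(0)=0$. Write $T_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta)$.

**(A1T)** The increments of $\mathcal T$ are stationary and ergodic.

**(A2T)** $\mathcal T$ and $X$ are independent.

**(A3T)** $T_1$ has density $x^{\alpha-1}f(x)$, where $\alpha>0$, $f$ is smooth on $[0,\infty)$, and $f(0)>0$.

**(A4T)** There are $A,b>0$ such that, for all $k,q\ge1$ and all measurable $F_1,F_2$ with values in $[-1,1]$,
$$\big|\operatorname{Cov}\big(F_1(T_1,\dots,T_k),F_2(T_{k+q})\big)\big|\le Ae^{-bq}.$$

The first three conditions are those of [9], where $f(0)>0$ is implicit because the estimator divides by it. Condition (A4T) is the added one. It holds for independent increments. It also holds under geometric strong mixing, since the covariance is at most four times the mixing coefficient [8].

The following optional condition serves only to remove the truncations.

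**(AF)** $\mathbb E|Y_\Delta|^\theta<\infty$ for some $\theta\in(0,1]$.

## 4. Preliminary remarks

Let $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$. Given $\mathcal T$, the $Z_k$ are independent, and $Z_k$ has the law of $X_t$ at $t=T_k$. Hence
$$\phi(u):=\mathbb Ee^{iuZ_1}=\int_0^\infty e^{x\psi(u)}x^{\alpha-1}f(x)\,dx. \tag{2}$$
In general $|\phi|$ also depends on $\operatorname{Im}\psi$, which we shall therefore bound.

Fix $\varepsilon\in(0,1)$ and a weight $w\in C^1[\varepsilon,1]$ with $\int_\varepsilon^1 w(v)\,dv=0$ and $\int_\varepsilon^1 w(v)\log v\,dv=1$. Put
$$\langle g\rangle_V=\int_\varepsilon^1w(v)\,g(vV)\,dv,\qquad\text{so that}\qquad\langle1\rangle_V=0,\quad\langle\log\rangle_V=1. \tag{3}$$
Constants in $O(\cdot)$ depend only on the model and on $w$.

## 5. Asymptotic behavior of the characteristic function

For $0<t<2$ let
$$d_t=\int_0^\infty y^{-t}\sin y\,dy=t\int_0^\infty(1-\cos y)y^{-1-t}dy>0.$$
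Define $R$ and $r$ by
$$R(u)=\int(1-\cos uy)\,\nu(dy)=\beta_0d_\gamma u^\gamma\,(1+r(u)),\qquad u>0.$$
Writing such an integral as a sine transform of the tail is a classical device; compare [11].

**Lemma 5.1.** *Under (AM), as $u,V\to\infty$,*
$$r(u)=O(u^{-\chi/2}),\qquad\langle r\rangle_V=O(V^{-\chi}),$$
*and $\operatorname{Im}\psi(u)=O(u^p)$ for every $p\in(1,2)$ with $p\ge\gamma$.*

*Proof.* Let $N(x)=\nu(x<|y|\le1)$ and $m=\nu(|y|>1)$. By Fubini's theorem and (AM),
$$R(u)=u\int_0^\infty\sin(ux)N(x)\,dx+O(1), \tag{4}$$
$$N(x)=\beta_0x^{-\gamma}+\beta_1x^{\chi-\gamma}-m+O(x^{1+\chi-\gamma}),\qquad 0<x<1. \tag{5}$$

*Pointwise bound.* Split (4) at $h=u^{-1/2}$. By the second mean value theorem, $|u\int_h^\infty\sin(ux)F(x)\,dx|\le2F(h)$ for any $F$ decreasing to zero. This is $O(u^{\gamma/2})$ for each of the functions $N$, $x^{-\gamma}$ and $x^{\chi-\gamma}$. On $(0,h)$, the constant in (5) contributes at most $2m$, and the remainder contributes $O(uh^{2+\chi-\gamma})=O(u^{(\gamma-\chi)/2})$. Therefore
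$$R(u)=\beta_0d_\gamma u^\gamma+\beta_1d_{\gamma-\chi}u^{\gamma-\chi}+O(u^{\gamma/2}).$$
Since $\chi<\gamma$, this gives $r(u)=O(u^{-\chi/2})$.

*Averaged bound.* Let $k(y)=\int_\varepsilon^1w(v)v^{1-\gamma}\sin(vy)\,dv$. The inequality $|\sin vy|\le y$ and one integration by parts give $k(y)=O(\min(y,1/y))$. Thus $k(y)y^{-t}$ is integrable for $0<t<2$. Moreover, $N(x)=\beta_0x^{-\gamma}+O(x^{\chi-\gamma})$ on all of $(0,\infty)$. By (3) and (4),
$$\beta_0d_\gamma\langle r\rangle_V=V^{-\gamma}\int_0^\infty k(y)N(y/V)\,dy+O(V^{-\gamma})=\beta_0\int_0^\infty k(y)y^{-\gamma}dy+O(V^{-\chi}).$$
The left side tends to zero by the pointwise bound, so the last integral vanishes.

*Imaginary part.* Since $N(x)=O(x^{-p})$ on $(0,1)$,
$$|\operatorname{Im}\psi(u)|\le|\mu|u+m+u\int_0^1(1-\cos ux)N(x)\,dx=O(u^p).\qquad\square$$

For $a>0$ and complex $z$, define
$$c_a=\frac{\Gamma(a)f(0)}{(\sigma^2/2)^a},\qquad H_1(z,a)=1-|z|,\qquad H_2(z,a)=\operatorname{Re}z^{-1/a}-1.$$
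We use the principal branch and set $H_2(0,a)=0$. Let
$$Q(u)=\frac{\phi(u)u^{2\alpha}}{c_\alpha},\qquad\kappa_1=\min(\chi,2-\gamma),\qquad\kappa_2=\chi.$$

**Theorem 5.2.** *Under (AM), (A2T) and (A3T), $Q(u)\to1$ as $u\to\infty$, and there are $K_1,K_2>0$ such that*
$$H_j(Q(u),\alpha)=K_ju^{\gamma-2}\big(1+r(u)+O(u^{-\kappa_j})\big),\qquad j=1,2.$$

*Proof.* Write $\lambda=-\psi(u)=\frac12\sigma^2u^2(1+\zeta)$. Then
$$\operatorname{Re}\zeta=K_2u^{\gamma-2}(1+r(u)),\qquad K_2=2\beta_0d_\gamma/\sigma^2.$$
The number $p=1+(\gamma-\kappa_1)/2$ lies in $(1,2)$ and satisfies $p\ge\gamma$. Lemma 5.1 thus gives $\zeta=O(u^{p-2})$, that is, $|\zeta|^2=O(u^{\gamma-2-\kappa_1})$.

Replace $f(x)$ by $f(0)$ in (2). The error from $(0,1)$ is $O((\operatorname{Re}\lambda)^{-\alpha-1})$, because $f(x)-f(0)=O(x)$ there. The error from $(1,\infty)$ is $O(e^{-\operatorname{Re}\lambda})$. Hence $\phi(u)=\Gamma(\alpha)f(0)\lambda^{-\alpha}+O(u^{-2\alpha-2})$, or equivalently
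$$Q(u)=(1+\zeta)^{-\alpha}+O(u^{-2}).$$
Consequently
$$1-|Q|=\alpha\operatorname{Re}\zeta+O(|\zeta|^2+u^{-2}),\qquad\operatorname{Re}Q^{-1/\alpha}-1=\operatorname{Re}\zeta+O(u^{-2}).$$
Since $\kappa_j<\gamma$, the claim follows with $K_1=\alpha K_2$. $\square$

## 6. Estimation of the Blumenthal–Getoor index

### 6.1. The first step: the characteristic function

Let $\phi_n(u)=n^{-1}\sum_{k=1}^ne^{iuZ_k}$. The expressions whose logarithms we take need not be positive. Following the idea of [3, Section 6.2], we truncate them, using
$$\ell_n(x)=\log\min\{\max(x,1/n),1\}.$$

### 6.2. The second step: the parameter $\alpha$

For a cut-off $U=U_n$, put $\alpha_n=-\frac12\langle\ell_n(|\phi_n|)\rangle_U$.

### 6.3. The third step: the index

For $a>0$ let $Q_n(u,a)=\phi_n(u)u^{2a}/c_a$. As in [9], this requires $\sigma$ and $f(0)$ to be known. For a cut-off $V=V_n$, define
$$\gamma_n^{(j)}(a)=\Pi\Big(2+\big\langle\ell_n\big(H_j(Q_n(\cdot,a),a)\big)\big\rangle_V\Big),\qquad j=1,2,$$
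where $\Pi$ is the projection onto $[0,2]$. For $a\le0$ set $\gamma_n^{(j)}(a)=0$.

Apart from the truncations, $\alpha_n$ and $\gamma_n^{(1)}(\alpha_n)$ are the estimators of [9]. We take the sign of the integral from formula (10) of that paper. The opposite sign in its formula (7) is a misprint, which would give the limit $4-\gamma$.

The estimator $\gamma_n^{(2)}$ inverts the leading term of the Laplace transform in (2). Inversion of this transform is also used in [4].

## 7. Properties of the estimators

Throughout this section, (AM) and (A1T)–(A4T) hold, and $n,U,V\ge3$.

### 7.1. Properties of $\phi_n$

For a constant $\Lambda$, consider the set of badly estimated frequencies
$$S_V=\{v\in[\varepsilon,1]:|\phi_n(vV)-\phi(vV)|>\Lambda\eta_n\},$$
and let $|S_V|$ be its Lebesgue measure. The splitting into residue classes used below goes back to Hoeffding [7].

**Lemma 7.1.**

*(i) For every $L>0$ there are $\Lambda,B$ such that $\mathbb P\{|S_V|>n^{-L}\}\le Bn^{-2}$ for all $n$ and $V$.*

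*(ii) Under (AF), for every $L_0>0$ there are $\Lambda,B$ such that $\mathbb P\{S_V\ne\emptyset\}\le Bn^{-2}$ whenever $V\le n^{L_0}$.*

*Proof.* (i) Fix $u$, and let $g(x)$ be $\cos ux$ or $\sin ux$. Take $q=\lceil b^{-1}(L+3)\log n\rceil$. By enlarging $B$ we may assume $q\le n$. Let $\mathcal G_k=\sigma(Z_1,\dots,Z_k)$, trivial for $k\le0$, and write
$$g(Z_k)-\mathbb Eg(Z_k)=e_k+\xi_k,\qquad e_k=g(Z_k)-\mathbb E[g(Z_k)\mid\mathcal G_{k-q}].$$

For $k\le q$ we have $\xi_k=0$. For $k>q$, the variables $g(Z_k)$ and $\operatorname{sgn}\xi_k$ are independent given $\mathcal T$. Their conditional means are functions of $T_k$ and of $T_1,\dots,T_{k-q}$, respectively. So (A4T) gives
$$\mathbb E|\xi_k|=\operatorname{Cov}(g(Z_k),\operatorname{sgn}\xi_k)\le Ae^{-bq}\le An^{-L-3}.$$
Hence $\sum_k|\xi_k|\le1$ outside an event of probability at most $An^{-L-2}$.

Along each residue class modulo $q$, the $e_k$ are martingale differences bounded by $2$, and the class has at most $2n/q$ terms. Azuma's inequality [2] says that a sum of $J$ such differences exceeds $x$ in modulus with probability at most $2e^{-x^2/(8J)}$. With $x=tn\eta_n/q$, this probability is at most $2\exp(-t^2\log^2n/(16q))$. Since $q=O(\log n)$, a large constant $t$ makes it at most $2n^{-L-3}$.

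Summing over the $q$ classes and the two choices of $g$, we obtain, with $\Lambda=2(t+1)$,
$$\mathbb P\{|\phi_n(u)-\phi(u)|>\Lambda\eta_n\}\le Bn^{-L-2}\qquad\text{for every }u.$$
By Fubini's theorem $\mathbb E|S_V|\le Bn^{-L-2}$, and Markov's inequality gives (i).

(ii) Take $L=L_0+3/\theta$. By (i) and Markov's inequality, with probability $1-O(n^{-2})$ we have both $|S_V|\le n^{-L}$ and $n^{-1}\sum_k|Z_k|^\theta\le n^2$. For large $n$, every $v\in[\varepsilon,1]$ is then within $2n^{-L}$ of some $v'\in[\varepsilon,1]\setminus S_V$. Since $|e^{ix}-e^{iy}|\le2|x-y|^\theta$, the values of $\phi_n-\phi$ at $vV$ and $v'V$ differ by $O(n^2(Vn^{-L})^\theta)=O(1/n)$. Increasing $\Lambda$ makes $S_V$ empty. $\square$

### 7.2. Properties of $\alpha_n$

The next lemma is needed for the corollary and the examples, but not for the main theorem.

**Lemma 7.2.** *If $\mathcal E=U^{\gamma-2}+\eta_nU^{2\alpha}$ is below a sufficiently small constant, then $\alpha_n-\alpha=O(\mathcal E)$ with probability $1-O(n^{-2})$. Under (AF), the truncation in $\alpha_n$ is inactive with probability $1-O(n^{-2})$.*

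*Proof.* Suppose $|S_U|\le1/n$. For $u=vU$ with $v\notin S_U$, Theorem 5.2 gives
$$|\phi_n(u)|=c_\alpha u^{-2\alpha}(1+O(\mathcal E)).$$
This lies in $[1/n,1]$, because $U^{-2\alpha}\ge\eta_n/\mathcal E$. Thus $\ell_n(|\phi_n(u)|)=\log c_\alpha-2\alpha\log u+O(\mathcal E)$. For $v\in S_U$ the same holds with error $O(\log n)$, which contributes $O(n^{-1}\log n)=O(\mathcal E)$ to the integral. Now apply (3). Under (AF), use Lemma 7.1(ii) with $L_0=1/(2\alpha)$. $\square$

### 7.3. Properties of $\gamma_n$

The main theorem treats known and unknown $\alpha$ together. Put
$$\mathcal R_j(a)=V^{-\kappa_j}+\eta_nV^{2\alpha+2-\gamma}+V^{2-\gamma}\log V\,|a-\alpha|.$$

**Theorem 7.3.** *Assume (AM) and (A1T)–(A4T). There are $\Psi,B,\tau>0$, depending only on the model and on $w$, such that for all $n,V\ge3$, with probability larger than $1-Bn^{-2}$,*
$$|\gamma_n^{(j)}(a)-\gamma|\le\Psi\,\mathcal R_j(a)\qquad\text{for all }a\in\mathbb R\text{ and }j=1,2.$$
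*In particular, one may take $a=\alpha_n$, for any $U$.*

*If (AF) also holds, the event can be chosen so that neither truncation in $\gamma_n^{(j)}(a)$ is active when $\mathcal R_j(a)\le\tau$.*

*Proof.* Work on the event $|S_V|\le1/n$ of Lemma 7.1(i), and write $\mathcal R=\mathcal R_j(a)$. The error never exceeds $2$, so it suffices to treat the case $\mathcal R\le\tau$, for a small constant $\tau$. Then $V$ is large, $a$ is close to $\alpha$, and
$$V^{\gamma-2}\ge\eta_n/\tau,\qquad s:=\eta_nV^{2\alpha}+|a-\alpha|\log V\le V^{\gamma-2}\mathcal R. \tag{6}$$

Let $u=vV$ with $v\notin S_V$. Since $\log c_a$ is smooth in $a$,
$$Q_n(u,a)=\big(Q(u)+O(\eta_nV^{2\alpha})\big)\,u^{2(a-\alpha)}\frac{c_\alpha}{c_a}=Q(u)+O(s).$$
The function $H_j$ is Lipschitz near $(1,\alpha)$. Theorem 5.2 and (6) therefore give
$$H_j(Q_n(u,a),a)=H_j(Q(u),\alpha)+O(s)=K_ju^{\gamma-2}\big(1+r(u)+O(\mathcal R)\big). \tag{7}$$
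For small $\tau$ this number lies in $[1/n,1]$, by (6), so $\ell_n$ acts on it as the logarithm. By Lemma 5.1, $r(u)^2=O(V^{-\chi})=O(\mathcal R)$. Hence
$$\ell_n\big(H_j(Q_n(u,a),a)\big)=\log K_j+(\gamma-2)\log u+r(u)+O(\mathcal R). \tag{8}$$

For $v\in S_V$, relation (8) holds with error $O(\log n)$, because $|\ell_n|\le\log n$ and $V^{2-\gamma}\le n$. These points contribute $O(n^{-1}\log n)=O(\mathcal R)$ to the integral. Integrating (8) against $w$, and using (3) and Lemma 5.1, we get
$$2+\big\langle\ell_n\big(H_j(Q_n(\cdot,a),a)\big)\big\rangle_V=\gamma+\langle r\rangle_V+O(\mathcal R)=\gamma+O(\mathcal R).$$
For small $\tau$ this value lies in $(0,2)$, so $\Pi$ does not change it. The bound follows.

Under (AF), apply Lemma 7.1(ii) with $L_0=1/(2-\gamma)$; if $V>n^{L_0}$, then $\mathcal R>\tau$. With $S_V$ empty, (7) holds at every frequency and no truncation occurs. $\square$

**Corollary 7.4.** *Under the assumptions of Theorem 7.3, the following hold for $j=1,2$.*

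*(a) If $V_n=\log n$ and $U_n=\log^4n$, then $\gamma_n^{(j)}(\alpha_n)\to\gamma$ almost surely.*

*(b) If $V_n=\eta_n^{-1/(2\alpha+2-\gamma+\kappa_j)}$, then $\gamma_n^{(j)}(\alpha)-\gamma=O(V_n^{-\kappa_j})$ with probability $1-O(n^{-2})$.*

*(c) If $U_n=\eta_n^{-1/(2\alpha+2-\gamma)}$ and $V_n=U_n^{(2-\gamma)/(2-\gamma+\kappa_j)}$, then $\gamma_n^{(j)}(\alpha_n)-\gamma=O(V_n^{-\kappa_j}\log n)$ with probability $1-O(n^{-2})$.*

*Proof.* Part (b) is Theorem 7.3 with $a=\alpha$. In (a) and (c), Lemma 7.2 gives $\alpha_n-\alpha=O(U_n^{\gamma-2})$, which we insert into Theorem 7.3. For (a), conclude by the Borel–Cantelli lemma. For (c), note that $\eta_nV_n^{2\alpha}\le U_n^{\gamma-2}$ and $V_n^{2-\gamma}U_n^{\gamma-2}=V_n^{-\kappa_j}$. $\square$

The rate in (c) is slower than that in (b). We do not prove the further assertion of [9, Corollary 7.6] that the two rates can be made equal.

## 8. Examples

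In both examples $\Delta=1$, $V=\log n$, $U=V^4$, and
$$\psi(u)=-u^2-|u|^\gamma-M|u|^{\gamma-\chi},\qquad M>0.$$
The Lévy tail is a sum of two powers, so (AM) holds. Let $G$ be a gamma process, independent of $X$, with $G(1)$ standard exponential.

**Example 8.1 (the bias term).** Take $\mathcal T=G$. Then (A1T)–(A4T) hold with $\alpha=1$ and $c_1=1$, and (AF) holds for $\theta<\gamma-\chi$. Since $\phi=1/(1-\psi)$,
$$H_1(Q(u),1)=\frac{1+u^\gamma+Mu^{\gamma-\chi}}{1+u^2+u^\gamma+Mu^{\gamma-\chi}}=u^{\gamma-2}\big(1+Mu^{-\chi}-u^{\gamma-2}+o(u^{-\kappa_1})\big).$$

With probability tending to one, no truncation is active, $S_V$ is empty, and $\alpha_n-1=O(V^{4(\gamma-2)})$. On this event the last two terms of (1), and also $sV^{2-\gamma}$, are $o(V^{-\kappa_1})$. The first equality in (7) then yields
$$\gamma_n^{(1)}(\alpha_n)-\gamma=M\,I(\chi)V^{-\chi}-I(2-\gamma)V^{\gamma-2}+o(V^{-\kappa_1}),\qquad I(t)=\int_\varepsilon^1w(v)v^{-t}dv.$$
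Choose $w$ with a single change of sign, at a point $v_0$. The least squares weights of [9] are of this kind. Then $I(t)=\int_\varepsilon^1 w(v)(v^{-t}-v_0^{-t})\,dv\ne0$ for $t>0$.

If $\chi>2-\gamma$, the error has exact order $V^{\gamma-2}$, while the right side of (1) is $o(V^{\gamma-2})$. So (1) fails with probability tending to one. If $\chi<2-\gamma$, then (1) requires $\Psi_1\ge M|I(\chi)|$, so $\Psi_1$ cannot depend on $\alpha$ and $\gamma$ alone.

**Example 8.2 (ergodicity is not enough).** We use the classical infinite-server construction of long memory. At the points of a unit-rate Poisson process on $\mathbb R$, start intervals with independent lengths whose tail is $(1+t)^{-3/2}$. Take all of this independent of $X$ and $G$. Let $\rho=1$ on the union of the intervals and $\rho=1/2$ elsewhere, and put
$$\mathcal T(s)=\int_0^s\rho\,dG.$$
The increments are a shift-equivariant function of the marked Poisson process and the increments of $G$. They are therefore stationary and ergodic.

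The normalized process $(G(t)/G(1))_{t\le1}$ is independent of $G(1)$. Hence $T_1=D\,G(1)$, where $D\in[1/2,1]$ is independent of $G(1)$. So (A3T) holds with $\alpha=1$ and $f(x)=\mathbb E[D^{-1}e^{-x/D}]$. The interval $[0,1]$ is uncovered with positive probability, and thus $f(0)>1$.

The probability that a single interval covers $[0,n]$ is
$$1-\exp\big(-2(1+n)^{-1/2}\big)\sim2n^{-1/2}.$$
Given this event, the sample has the same law as in Example 8.1, but $Q_n$ is divided by $f(0)$. In conditional probability, the right side of (1) therefore tends to zero, while $1-|Q_n(u,\alpha_n)|\to1-1/f(0)$ uniformly on $[\varepsilon V,V]$. By (3), $\gamma_n^{(1)}(\alpha_n)\to2\ne\gamma$ in conditional probability.

Thus (1) fails with probability at least of order $n^{-1/2}$, whichever positive exponent is used in its first term.

## 9. Conclusion

Under geometric mixing, the bound of [9, Theorem 7.5] follows from an averaged expansion of the characteristic exponent, a deviation bound at one frequency, and a Lipschitz estimate. Its bias exponent is $\min(\chi,2-\gamma)$ for the original estimator and $\chi$ for the modified one. Mixing is used only in Lemma 7.1. It cannot be replaced by ergodicity, although we do not claim that a geometric rate is the weakest sufficient condition.
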